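# Design-uniform moderate deviations for Gaussian process regression, with a sharp threshold for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tail bounds for the error of noiseless Gaussian process regression are usually proved for one design at a time. We ask when a bound in terms of the mesh norm holds for all designs at once, including designs chosen with knowledge of the sample path. The domain is $[-\rho,\rho]^d$ and the kernel is correctly specified. For a class of stationary analytic kernels, we show that with high probability no $n$-point design errs by more than $O(\sqrt{n\log n})$ posterior standard deviations. For the Gaussian kernel, we find the best constant in the exponent of the classical mesh norm bound, and for $d\ge2$ we construct designs that inflate the error by a factor of order $\sqrt n$. These results give a sharp threshold for the Gaussian kernel when $d\geq 2$. The largest error among designs with at most $n$ points and mesh norm at most $\gamma\log\log n/\log n$ tends almost surely to zero if $\gamma<\rho$, and to infinity if $\gamma\ge\rho$. The same threshold governs the false ordering of two fixed points.

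## 1 Introduction

Let $D=[-\rho,\rho]^d$, and let $f$ be a centered stationary Gaussian process with known covariance kernel $k$. A *design* is a finite nonempty set $X\subseteq D$. Once $f$ has been observed without noise on $X$, Gaussian process regression estimates $f(x)$ by its conditional mean $\hat f_X(x)$. The quality of the design is commonly measured by its *mesh norm*
$$h_X=\max_{y\in D}\min_{x\in X}|x-y|.$$

Li & Ryzhov (2023) use the mesh norm to bound the probability of a large error at one point, and the probability of ordering two points incorrectly. For the Gaussian kernel $k(x,y)=\exp(-\alpha|x-y|^2)$ and deterministic designs, their ordering bound takes the form
$$\mathbb P\left(\hat f_X(x)\le \hat f_X(x^*)-\delta \,\middle|\, f(x)\ge f(x^*)\right)\le c_1\exp\left(-\delta^2c_2\exp\left(\frac{c_\alpha}{2h_X}\log\frac1{h_X}\right)\right),\tag{1}$$
with an unspecified constant $c_\alpha$. They leave open whether their bounds can be improved, and they ask whether a supremum over $x$ can be placed inside the probability.

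The right-hand side of (1) is the same for all designs of a given mesh norm. One can therefore ask for more: a single exceptional event outside of which *all* of these designs are accurate. Such a guarantee is useful when the design depends on information that the estimator does not receive. For example, observations may be retained or dropped according to their values, or a pilot experiment may be discarded after it has been used to plan the main one.

We determine how far this improvement can go for the Gaussian kernel. Let $\mathcal X(n,h)$ be the family of designs with at most $n$ points and mesh norm at most $h$, and define
$$R(n,h)=\sup_{X\in\mathcal X(n,h)}\ \sup_{x\in D}\left|\hat f_X(x)-f(x)\right|,\qquad I(h)=\frac\rho h\log\frac1h .$$
For fixed $\delta>0$, small $h$, and $h^{-2d}\le n\le e^{I(h)-C/h}$, we prove that
$$\mathbb P\left(R(n,h)\ge\delta\right)=\exp\left(-e^{I(h)+O(1/h)}\right),\tag{2}$$
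with the same rate for false ordering. The lower bound in (2) is attained by one deterministic design. Thus, in a bound valid for every design, the coefficient $c_\alpha/2$ in (1) can be any number below $\rho$ and no number above it, whatever the values of $\alpha$ and $d$.

The upper limit on $n$ is necessary when $d\ge2$. For small $h$ and all $n\ge h^{-2d-1}$, we show that with high probability
$$\sqrt n\;e^{-I(h)/2-C/h}\le R(n,h)\le\sqrt{n\log n}\;e^{-I(h)/2+C/h}.\tag{3}$$
Consequently, for $d\geq 2$ and $h_n=\gamma\log\log n/\log n$, we have almost surely
$$R(n,h_n)\to0\ \text{ if }\gamma<\rho,\qquad R(n,h_n)\to\infty\ \text{ if }\gamma\ge\rho.\tag{4}$$
The lower bound in (3) comes from adding exact observations to a design that is already accurate. In dimension one, no limit on $n$ is needed.

For a fixed design, tail bounds on the maximal error over $D$ were obtained by Wang et al. (2020); see also Winkle et al. (2025). Sequential designs that retain every observation can be handled by conditioning, as in Srinivas et al. (2012). Neither approach gives uniformity over designs. Approximation theory gives uniformity for functions in the reproducing kernel Hilbert space of $k$, but sample paths lie outside that space (Lukić & Beder, 2001). The standard extensions to rougher functions (Narcowich et al., 2006; Wynne et al., 2021) concern finitely smooth kernels and depend on the separation of the design points. The closest result without a separation condition is that of Yarotsky (2013), who treats the Gaussian kernel in one dimension.

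Mesh norm bounds on the posterior variance of the Gaussian kernel go back to Madych & Nelson (1992); see also Theorem 11.22 of Wendland (2004). They do not identify the best constant. Explicit factorial rates are known in one dimension (Karvonen & Suzuki, 2022) and for product grids (Karvonen & Oates, 2026). We are not aware of earlier work that finds the constant for arbitrary designs in several dimensions, or that proves results of the form (2)-(4).

Several of our ideas are borrowed. Protecting against selection by simultaneous inference is the approach of Berk et al. (2013) to linear models. Counting sign patterns of polynomials is a standard technique in learning theory (Goldberg & Jerrum, 1995). Lemma 4.1 is a quantitative form of the polynomial plank theorem of Glazyrin et al. (2021). It combines their multiplier with the cosine argument for Beurling's sampling theorem (Olevskii & Ulanovskii, 2012). Finally, limits of coalescing points are a familiar tool in multivariate polynomial interpolation (de Boor & Shekhtman, 2008).

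Section 2 sets out the assumptions and the results that we cite. Section 3 proves the simultaneous upper bound for a class of analytic kernels. Section 4 finds the worst-case posterior variance of the Gaussian kernel, and Section 5 constructs the harmful designs. Section 6 derives (2)-(4), and Section 7 discusses what remains open.

## 2 Setting and technical background

### 2.1 Model and assumptions

The estimator and the posterior variance are
$$\hat f_X(x)=k(x,X)k(X,X)^{-1}f(X),\qquad \sigma_X^2(x)=k(x,x)-k(x,X)k(X,X)^{-1}k(X,x).$$
We use these formulas for every $X$, however it was chosen, and write $\bar\sigma_X=\max_{x\in D}\sigma_X(x)$. We work with a continuous version of $f$. The suprema below can then be taken over countable dense sets of parameters, so they are measurable.

**Assumption 2.1.** *We have $k(x,y)=\int e^{i\omega\cdot(x-y)}\tilde\phi(\omega)\,d\omega$, where the spectral density $\tilde\phi$ is bounded below by a positive constant near the origin, and $\int e^{a|\omega|}\tilde\phi(\omega)\,d\omega<\infty$ for some $a>0$.*

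The Gaussian, inverse quadratic and inverse multiquadric kernels satisfy this assumption. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k,d,\rho$ and may change from line to line. We write $\|g\|_{C^n}=\max_{|\beta|\le n}\sup_D|\partial^\beta g|$.

### 2.2 Power series for the Gaussian kernel

Rescaling the domain preserves $\rho/h$, and so changes $I(h)$ by $O(1/h)$. In proofs about the Gaussian kernel we may therefore take $\alpha=\frac12$.

Let $\mathcal F$ be the real Hilbert space of power series with orthonormal basis $e_\beta(z)=z^\beta/\sqrt{\beta!}$. Its reproducing kernel is $K_x(z)=e^{x\cdot z}$. Given independent standard normal variables $\xi_\beta$, put
$$\xi(u)=\sum_\beta\xi_\beta\langle u,e_\beta\rangle .$$
Almost surely, this series converges for every $u$ in the linear span of the polynomials and the functions $K_x$. We can realize the process as $f(x)=e^{-|x|^2/2}\xi(K_x)$. By stationarity, any point may serve as the origin.

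Write $\Pi_V$ for the orthogonal projection onto $V$, and let $V_X=\operatorname{span}\{K_y:y\in X\}$. Then
$$\hat f_X(x)=e^{-|x|^2/2}\xi(\Pi_{V_X}K_x),\qquad \sigma_X(x)=e^{-|x|^2/2}\max\{u(x):\|u\|\le1,\ u|_X=0\}.\tag{5}$$
For $x\notin X$, the maximizer belongs to $V_{X\cup\{x\}}$.

If $\|u\|\le1$ and $u$ has no terms of degree less than $m\geq 1$, the Cauchy-Schwarz inequality gives
$$|u(z)|\le\Big(\sum_{j\ge m}\frac{|z|^{2j}}{j!}\Big)^{1/2}\le\frac{C^m}{\sqrt{m!}}\tag{6}$$
on any fixed bounded subset of $\mathbb C^d$.

### 2.3 Results from the literature

For polynomials $p$ of degree at most $m\geq 1$, we use Markov's inequality $\sup_D|\partial_ip|\le m^2\rho^{-1}\sup_D|p|$ and the Chebyshev growth bound $\sup_D|p|\le C^m\sup_{|x|\le\rho/2}|p|$. We also need four other facts.

**Lemma 2.1** (Kergin, 1980; Micchelli & Milman, 1980). *For $g\in C^n(D)$ and $x_1,\dots,x_n\in D$, the polynomial*
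$$p(x)=\sum_{j=0}^{n-1}\int_{\Sigma_j}g^{(j)}(t_0x_1+\dots+t_jx_{j+1})[x-x_1,\dots,x-x_j]\,dt$$
*agrees with $g$ at every $x_i$. Here $g^{(j)}$ is the $j$th total derivative, and $\Sigma_j$ is the standard simplex, with volume $1/j!$.*

In particular, the absolute values of the coefficients of $p$ sum to at most $C\|g\|_{C^n}$.

**Lemma 2.2** (Warren, 1968; Matoušek, 2002, Theorem 6.2.1). *If $q\ge\nu\ge2$, then $q$ real polynomials of degree at most $m$ in $\nu$ variables take at most $(50mq/\nu)^\nu$ sign patterns in $\{-1,0,1\}^q$.*

**Lemma 2.3** (Borell-TIS inequality; Adler & Taylor, 2007, Theorem 2.1.1). *Let $S$ be the supremum of an almost surely bounded, separable, centered Gaussian process with variances at most $1$. Then $\mathbb P(S>\mathbb ES+\theta)\le e^{-\theta^2/2}$ for $\theta>0$.*

**Lemma 2.4** (Duffin & Schaeffer, 1937). *Let $q$ be an entire function on $\mathbb C$ with $q(s)=O(e^{\tau|s|})$. If $q$ is real and $|q|\le A$ on $\mathbb R$, then $q'^2+\tau^2q^2\le\tau^2A^2$ on $\mathbb R$. Hence $\arccos(q/A)$ is $\tau$-Lipschitz.*

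## 3 An upper bound for all designs at once

This section uses only Assumption 2.1. Let $\Lambda_n$ be the set of functionals $\lambda(g)=\sum_{i=1}^nc_ig(x_i)$ with $c_i\in\mathbb R$, $x_i\in D$ and $\operatorname{Var}\lambda(f)\le1$. Every standardized regression error has this form, so we study
$$S_n=\sup_{\lambda\in\Lambda_n}\lambda(f).$$
The coefficients $c_i$ are unbounded, because the points may cluster. Section 3.1 controls $\lambda$ in spite of this. Section 3.2 then replaces $f$ by a random polynomial and counts the essentially different functionals.

### 3.1 Stability under clustering

**Lemma 3.1.** *For $n\ge2$, $\lambda\in\Lambda_n$ and $g\in C^n(D)$, we have $|\lambda(g)|\le n^{Cn}\|g\|_{C^n}$.*

**Proof:** Choose $b>0$ so small that, for $|\omega|\le b$, we have $\tilde\phi(\omega)\ge c$ and $\cos(\omega\cdot x)\ge\frac12$ for all $x\in D$. Let $\chi(\omega)=\exp(-1/(b^2-|\omega|^2))$ for $|\omega|<b$, and $\chi=0$ elsewhere. This standard bump function satisfies $|\partial^\beta\chi|\le C^{|\beta|+1}|\beta|!^2$. The function $\psi(x)=\int e^{i\omega\cdot x}\chi(\omega)\,d\omega$ is entire and positive on $D$.

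Put $\hat\lambda(\omega)=\sum_jc_je^{i\omega\cdot x_j}$, so that $\int|\hat\lambda|^2\tilde\phi=\operatorname{Var}\lambda(f)\le1$. Integration by parts and the Cauchy-Schwarz inequality give
$$|\lambda(x^\beta\psi)|=\Big|\int\hat\lambda\,\partial^\beta\chi\Big|\le n^{Cn},\qquad|\beta|\le n.$$
Let $p$ be the interpolant of $g/\psi$ from Lemma 2.1. Then $\lambda(g)=\lambda(p\psi)$, so $|\lambda(g)|\le n^{Cn}\|g/\psi\|_{C^n}$. Since $1/\psi$ is analytic near $D$, the Leibniz rule gives $\|g/\psi\|_{C^n}\le n^{Cn}\|g\|_{C^n}$. □

### 3.2 Counting functionals

**Lemma 3.2.** *For $n\ge2$, we have $\mathbb ES_n\le C\sqrt{n\log n}$.*

**Proof:** Since $S_n$ increases with $n$, we may assume that $n$ is large. By Assumption 2.1, the map $x\mapsto f(x)\in L^2(\mathbb P)$ extends holomorphically to a complex neighborhood of $D$. Its expansion $f=\sum_\beta a_\beta T_\beta$ in the tensor Chebyshev polynomials of $D$ therefore has jointly Gaussian coefficients with $\|a_\beta\|_{L^2}\le Ce^{-c|\beta|}$.

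For $|\beta|>n^2$, Lemma 3.1 and Markov's inequality give
$$\sup_{\lambda\in\Lambda_n}|\lambda(T_\beta)|\le|\beta|^{Cn}\le|\beta|^{C\sqrt{|\beta|}}.$$
Let $f_0$ be the part of the expansion with $|\beta|\le n^2$. Summing over $|\beta|>n^2$, we find for large $n$ that
$$\Big\|\sup_{\lambda\in\Lambda_n}|\lambda(f-f_0)|\Big\|_{L^2}\le1.\tag{7}$$

Write $f_0=\sum_{j=1}^JG_jp_j$, where $J=(n^2+1)^d$, the $G_j$ are independent standard normal variables, and the $p_j$ are deterministic polynomials of degree at most $n^2$. By (7), every $\lambda\in\Lambda_n$ satisfies
$$\sum_j\lambda(p_j)^2=\operatorname{Var}\lambda(f_0)\le4.$$

Consider the $J(4J+1)$ expressions $\lambda(p_j)-l/J$, where $1\le j\le J$ and $l$ is an integer with $|l|\le2J$. They are polynomials of degree at most $n^2+1$ in the $(d+1)n$ real variables $(c_i,x_i)$. By Lemma 2.2, they take at most $n^{Cn}$ sign patterns. Select one element of $\Lambda_n$ for each pattern that occurs on $\Lambda_n$.

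If $\lambda$ and $\lambda'$ in $\Lambda_n$ have the same pattern, then $|\lambda(p_j)-\lambda'(p_j)|\le1/J$ for all $j$. The usual bound for the maximum of finitely many Gaussian variables now yields
$$\mathbb E\sup_{\lambda\in\Lambda_n}\lambda(f_0)\le2\sqrt{2\log n^{Cn}}+\frac1J\sum_j\mathbb E|G_j|\le C\sqrt{n\log n}.$$
Together with (7), this proves the lemma. □

### 3.3 Main simultaneous inequality

**Theorem 3.1.** *Under Assumption 2.1, there is a constant $C_0$ with the following property. For $n\ge2$ and $\theta>0$, with probability at least $1-e^{-\theta^2/2}$,*
$$\left|\hat f_X(x)-f(x)\right|\le\left(C_0\sqrt{n\log n}+\theta\right)\sigma_X(x)$$
*holds for all $x\in D$ and all designs $X$ with at most $n$ points.*

**Proof:** The error is a linear combination of at most $n+1$ values of $f$, with variance $\sigma_X^2(x)$. Its absolute value is therefore at most $S_{n+1}\sigma_X(x)$ on every sample path with $S_{n+1}<\infty$. Apply Lemmas 3.2 and 2.3. □

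**Corollary 3.1.** *Under Assumption 2.1, let $\mathcal X_n$ be a nonempty family of designs with at most $n$ points, and put $v_n=\sup_{X\in\mathcal X_n}\bar\sigma_X^2$. If $v_n\,n\log n\to0$, then for every $\delta>0$,*
$$\lim_{n\to\infty}v_n\log\mathbb P\Big(\sup_{X\in\mathcal X_n}\sup_{x\in D}|\hat f_X(x)-f(x)|\ge\delta\Big)=-\frac{\delta^2}2 .$$

**Proof:** For the upper bound, take $\theta=\delta v_n^{-1/2}-C_0\sqrt{n\log n}-1$ in Theorem 3.1. For the lower bound, use the Gaussian tail at one pair $(X,x)$ with $\sigma_X^2(x)\ge(1-1/n)v_n$. □

## 4 The worst design of a given mesh norm

In this section and the next, $k$ is the Gaussian kernel. By (5)-(6), its posterior variance depends on how large a polynomial can be on $D$ while remaining small on the design.

**Lemma 4.1.** *Let $h\le\rho/4$ and $J=\lfloor\rho/(2h)\rfloor-1$. If $h_X\le h$, then every real polynomial $p$ of degree less than $2J$ satisfies $\sup_D|p|\le C^J\max_X|p|$.*

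**Proof:** Assume $p\neq0$. Set $\tau=\pi J/\rho$ and $r_j=(j-\frac12)\pi/\tau$, and define
$$\Psi(x)=\prod_{j>J}\Big(1-\frac{|x|^2}{r_j^2}\Big)=\frac{\cos(\tau|x|)}{\prod_{j=1}^J(1-|x|^2/r_j^2)}.$$
The function $q=p\Psi$ tends to zero at infinity. After a possible change of sign, there is a point $x_0$ with $q(x_0)=A=\max_{\mathbb R^d}|q|$. Lemma 2.4 applies on every line through $x_0$ and gives
$$q(y)\ge A\cos(\tau|y-x_0|),\qquad|y-x_0|\le\pi/\tau.\tag{8}$$

Thus $q$ has no zero at distance less than $\pi/(2\tau)$ from $x_0$. A zero at exactly that distance would force $\arccos(q/A)$ to be linear on the connecting segment. By analyticity, $q$ would then be a cosine on the whole line, which contradicts its decay. On the other hand, every point with $|x|\ge\rho$ is within $\pi/(2\tau)$ of one of the spheres $|x|=r_j$, $j>J$, on which $q$ vanishes. Hence $|x_0|<\rho$.

Choose $y\in X$ with $|y-x_0|\le h$. Since $\tau h\le\frac\pi2\frac J{J+1}$, we have $|y|<r_{J+1}$, and so $0<\Psi(y)\le1$. By (8),
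$$|p(y)|\ge q(y)\ge A\sin\frac{\pi}{2(J+1)}\ge\frac A{J+1}.$$
For $|x|\le\rho/2$, each ratio $|x|^2/r_j^2$ with $j>J$ is at most $\frac14$, and these ratios sum to at most $J/4$. Therefore $\Psi(x)\ge e^{-J/2}$, and $|p(x)|\le(J+1)e^{J/2}\max_X|p|$. The Chebyshev growth bound extends this estimate to $D$. □

**Theorem 4.1.** *Let $k$ be the Gaussian kernel and $d\ge1$. The following hold for all sufficiently small $h$.*

*(i) Every design with $h_X\le h$ satisfies $\bar\sigma_X^2\le e^{-I(h)+C/h}$.*

*(ii) For any distinct $x,x^*\in D$, there is a design $Y$ that contains $x^*$, has at most $Ch^{1-2d}$ points, and satisfies*
$$h_Y\le h,\qquad\sigma_Y^2(x)\ge|x-x^*|^2e^{-I(h)-C/h}.$$

**Proof:** If $m=\rho/h+O(1)$, Stirling's formula gives $\log m!=I(h)+O(1/h)$.

For (i), take $m=2J$ with $J$ as in Lemma 4.1. Let $\|u\|\le1$ and $u|_X=0$, and let $p$ be the part of $u$ of degree less than $m$. By (6), $|p|\le C^m/\sqrt{m!}$ on $X$. Lemma 4.1 and a second use of (6) give $|u|\le C^m/\sqrt{m!}$ on $D$. Now apply (5).

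For (ii), take $m=\lceil\rho/h\rceil+1$ and $\Delta=h-\rho/m$, which is of exact order $h^2$. Divide $[-\rho,\rho]$ into $m$ equal intervals. Shift all of their midpoints by either $0$ or $\Delta/2$, so that the resulting points $a_1,\dots,a_m$ are at distance at least $\Delta/4$ from the first coordinate $x_1$ of $x$.

Let $Y$ consist of $x^*$ and the product of $\{a_1,\dots,a_m\}$ with a grid of mesh norm at most $\Delta/2$ in the other coordinates. Then $h_Y\le h$, and $Y$ has the stated size. The polynomial
$$p(z)=\frac{(z-x^*)\cdot(x-x^*)}{|x-x^*|}\prod_{i=1}^m(z_1-a_i)$$
vanishes on $Y$ and satisfies $\|p\|\le C^m\sqrt{m!}$. The $(j+1)$st closest $a_i$ to $x_1$ is at distance at least $j\rho/m$, so
$$|p(x)|\ge|x-x^*|\,\frac\Delta4\prod_{j=1}^{m-1}\frac{j\rho}m\ge|x-x^*|\,C^{-m}.$$
Use $\pm p/\|p\|$ in (5). □

## 5 Designs that depend on the sample path

Let $d\ge2$. Fix an arbitrary design $Y$ with $N\ge2$ points and a point $x\in D\setminus Y$. Write
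$$\kappa=\sigma_Y(x)/\bar\sigma_Y\in(0,1],\qquad\varepsilon=10^{-3}.$$

We will add points along a slightly bent line that passes close to $x$. Given the observations on the straight line, the error at $x$ is nearly proportional to the error in one transverse derivative. Bending the line produces a noisy measurement of that derivative. The shape of the bend selects the noise from a space whose dimension is comparable to the number of added points, and we select the direction in which the sample path is largest.

### 5.1 Observations along a straight line

By the symmetries of $D$, we may assume $x_1\le0\le x_2$. Let $\eta_0=c_0\kappa N^{-5}$, where $c_0\in(0,\rho)$ is a small constant to be chosen in Lemma 5.1. Pick $\eta\in[\eta_0/2,\eta_0]$ such that $x_2-\eta$ is at distance at least $\eta_0/(8N)$ from the second coordinate of every point of $Y$. This is possible because the excluded values have total length at most $\eta_0/4$.

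Move the origin to $x-(0,\eta,0,\dots,0)$, and call the first two coordinates $s$ and $t$. Then $K_x=e^{\eta t}$. The domain contains $(s,t,0,\dots,0)$ whenever $s\ge0$ and $|t|$ are small. All constants below are uniform in the position of the new origin.

Write $e_l=s^l/\sqrt{l!}$. For an integer $r\ge1$, put $M=r/\varepsilon^2$ and $L=M+r$, and define
$$V=V_Y+\operatorname{span}\{e_0,\dots,e_{M-1}\},\qquad U=\operatorname{span}\{e_M,\dots,e_L\}.$$
Let $Q$ be the projection onto $V^\perp$, and set $g=QK_x$ and $v=g/\|g\|$.

**Lemma 5.1.** *If $c_0$ is small enough and $r\ge CN\log(N/\kappa)$, then:*

*(a) $\|g\|\ge c\kappa N^{-6}\sigma_Y(x)$;*

*(b) $\|Q(bt)-v\|\le\varepsilon$ for some real number $b$;*

*(c) every unit vector $w\in U$ satisfies $\|w-Qw\|\le\varepsilon$ and $|\langle w,v\rangle|\le\varepsilon$.*

**Proof:** Denote the first two coordinates of $y\in Y$ by $s_y,t_y$. The polynomial $\prod_{y\in Y}(s-s_y)$ has norm at most $C^N\sqrt{N!}$, and its absolute value exceeds $(c/N)^N$ somewhere in $D$. By (5),
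$$\bar\sigma_Y\ge N^{-CN}.\tag{9}$$

*Part (a).* Let $u$ be the maximizer in (5) for $\sigma_Y(x)$. It is a unit vector in $V_{Y\cup\{x\}}$. Hence $\xi(u)=\lambda(f)$ for some $\lambda\in\Lambda_{N+1}$, and $\langle u,e_\beta\rangle=\lambda(e^{-|z|^2/2}e_\beta)$. Lemma 3.1, together with (6) and Cauchy's estimates, gives
$$|\langle u,e_\beta\rangle|\le N^{CN}C^{|\beta|}/\sqrt{|\beta|!}.$$
This is at most $e^{-|\beta|}$ when $|\beta|$ exceeds a large multiple of $N$. Therefore
$$\|tu\|^2=\sum_\beta(\beta_2+1)\langle u,e_\beta\rangle^2\le CN.$$
Since $tu\in V^\perp$, we obtain
$$\|g\|\ge\frac{\eta\,u(x)}{\|tu\|}\ge c\eta N^{-1/2}\sigma_Y(x),\tag{10}$$
which implies (a) once $c_0$ is fixed.

*Part (b).* Let $w\in V^\perp$ be a unit vector. Then $w(0)=0$, and $|w|\le C\bar\sigma_Y$ on $D$ by (5). By (6) and (9), a Taylor polynomial of degree at most $CN$ approximates $w$ within $\bar\sigma_Y$ in $C^2(D)$. Markov's inequality then gives $|\partial_t^2w|\le CN^4\bar\sigma_Y$ on $D$. Thus
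$$|\langle w,K_x-\eta t\rangle|=|w(x)-w(0)-\eta\,\partial_tw(0)|\le C\eta^2N^4\bar\sigma_Y.$$
Taking the supremum over $w$ and using (10), we get
$$\|g-\eta Qt\|\le C\eta N^{9/2}\kappa^{-1}\|g\|\le Cc_0\|g\|,$$
where $C$ does not depend on $c_0$. Choose $c_0$ with $Cc_0\le\varepsilon$, and let $b=\eta/\|g\|$.

*Part (c).* A unit vector $w\in U$ is a polynomial in $s$ alone. Let $\ell(s)$ be its Lagrange interpolant at the distinct values among the $s_y$. By (6) and Cauchy's estimates, the divided differences of $w$ at these points are at most $C^M/\sqrt{M!}$ in absolute value. Newton's formula gives $\|\ell\|\le N^{CN}C^M/\sqrt{M!}$. Define
$$\tilde w=\ell(s)\Big(1-\prod_{y\in Y}(1-t/t_y)\Big).$$
This polynomial agrees with $w$ on $Y$ and vanishes when $t=0$, so $w-\tilde w\in V^\perp$. Its two factors involve different variables, so its norm is the product of their norms. Since $|t_y|\ge\eta_0/(8N)$,
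$$\|w-Qw\|\le\|\tilde w\|\le(N/\kappa)^{CN}C^M/\sqrt{M!}.\tag{11}$$
Moreover $w(x)=0$, which gives
$$|\langle w,v\rangle|=|(Qw-w)(x)|/\|g\|\le C\|w-Qw\|/\|g\|.$$
By (a) and (9), this also satisfies a bound of the form (11). Both bounds are at most $\varepsilon$ when $r\ge CN\log(N/\kappa)$. □

### 5.2 Bending the line

For a real polynomial $a(s)$ of degree at most $r$, define
$$\varphi_j=e_{L-j}+\sqrt{\frac{(L-j)!}{L!}}\;a^{(j)}(s)\,t\quad(0\le j\le r),\qquad W_a=\operatorname{span}\{Q\varphi_0,\dots,Q\varphi_r\}.$$

**Lemma 5.2.** *Almost surely, the following holds for every $a$. There are designs $X\supseteq Y$ with $N+L+1$ points for which $\hat f_X(x)-f(x)$ is arbitrarily close to*
$$e^{-\eta^2/2}\,\|g\|\;\xi(\Pi_{W_a}v-v).$$

**Proof:** Write $a(s)=\sqrt{L!}\sum_{i=0}^r\psi_{r-i}s^i/i!$, and let $\psi(s)=\sum_{i=0}^r\psi_is^i$. Consider the curve $\Gamma(s)=(s,s^M\psi(s),0,\dots,0)$. For every entire function $u$,
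$$u(\Gamma(s))=u(s,0,\dots,0)+s^M\psi(s)\,\partial_tu(s,0,\dots,0)+O(s^{2M}).$$
Note that $L<2M$, and that the coefficient of $s^it$ in $u$ is $\langle u,s^it/i!\rangle$. Hence the coefficient of $s^l$ in $u\circ\Gamma$ equals $\langle u,e_l\rangle/\sqrt{l!}$ for $l<M$, and $\langle u,\varphi_{L-l}\rangle/\sqrt{l!}$ for $M\le l\le L$.

For small $\theta>0$, let $X=Y\cup\{\Gamma(i\theta):0\le i\le L\}\subseteq D$. The estimator is unchanged if the values of $y\mapsto\xi(K_y)$ at the new points are replaced by their divided differences in $s$, of orders $0,\dots,L$. As $\theta\to0$, these data converge to the Taylor coefficients just computed. Their representers converge in $\mathcal F$ to nonzero multiples of $e_0,\dots,e_{M-1},\varphi_r,\dots,\varphi_0$.

These limits are linearly independent polynomials. They remain independent when the nonconstant exponentials $K_y$, $y\in Y$, are added. The limiting Gram matrix is therefore invertible, and the estimator converges to the expression in (5) with $V\oplus W_a$ in place of $V_X$. Finally, $\Pi_{V\oplus W_a}K_x-K_x=\Pi_{W_a}g-g$. □

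Now define
$$Z=\{a(s)t:\deg a\le r\},\qquad Z_0=Z\cap V^\perp\cap v^\perp .$$
The space $Z$ is orthogonal to every $e_l$, so $\dim Z_0\ge r-N$.

**Lemma 5.3.** *In the setting of Lemma 5.1, let $\zeta\in Z_0$ be a unit vector, and define $a$ by $a(s)t=bt+\zeta$. Then*
$$\left\|\Pi_{W_a}v-\tfrac13(e_L+v+\zeta)\right\|\le16\varepsilon.$$

**Proof:** Differentiation in $s$ annihilates $bt$ and has norm at most $\sqrt r$ on $Z$. Also $(L-j)!/L!\le M^{-j}$. It follows that
$$\|\varphi_j-e_{L-j}\|\le(r/M)^{j/2}=\varepsilon^j,\qquad j\ge1.\tag{12}$$
Put $w_0=e_L+v+\zeta$. Let $T,T_0:\mathbb R^{r+1}\to\mathcal F$ be the linear maps with columns $(Q\varphi_0,\dots,Q\varphi_r)$ and $(w_0,e_{L-1},\dots,e_M)$, respectively. By (12), Lemma 5.1(b)-(c) and $Q\zeta=\zeta$, we have $\|T-T_0\|\le4\varepsilon$.

Since $\|\Pi_Uv\|\le\varepsilon$ and $\zeta\perp U$, projection onto $U$ shows that $\|T_0\mu\|\ge(1-\varepsilon)|\mu|$. Hence $\|T\mu\|\ge|\mu|/2$ for all $\mu\in\mathbb R^{r+1}$.

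Let $z=v-w_0/3$, so that $\|z\|\le\frac43$. Direct computation gives
$$\langle z,w_0\rangle=\tfrac13\langle v,e_L\rangle,\qquad\langle z,e_{L-j}\rangle=\tfrac23\langle v,e_{L-j}\rangle\quad(j\ge1).$$
Thus $|T_0^*z|\le\varepsilon$ and $|T^*z|\le7\varepsilon$. The lower bound on $T$ then implies $\|\Pi_{W_a}z\|\le14\varepsilon$. In addition, $\|\Pi_{W_a}w_0-w_0\|\le\|Q\varphi_0-w_0\|\le4\varepsilon$. The claim follows from $v=z+w_0/3$. □

### 5.3 Main lower bound

**Theorem 5.1.** *Let $k$ be the Gaussian kernel and $d\ge2$. Let $Y$ be a deterministic design with $N\ge2$ points, let $x\in D\setminus Y$, and put $\kappa=\sigma_Y(x)/\bar\sigma_Y$. If $n\ge CN\log(N/\kappa)$, then with probability at least $1-Ce^{-cn}$ there are designs $X^+,X^-\supseteq Y$, each with at most $n$ points, such that*
$$\pm\left(\hat f_{X^\pm}(x)-f(x)\right)\ge c\,\kappa N^{-6}\sqrt n\;\sigma_Y(x).$$

**Proof:** Take $r=\lfloor10^{-7}n\rfloor$. If $C$ is large, then Lemma 5.1 applies, $r\ge\max\{4N,16\}$, and $N+L+1\le n$.

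The spaces $Z_0$ and $E=Q(U+Z)+\operatorname{span}\{e_L,v\}$ are deterministic, with $\dim Z_0\ge3r/4$ and $\dim E\le2r+4$. By normal and chi-square tail bounds, the following hold together with probability at least $1-Ce^{-cr}$:
$$\max_{\zeta\in Z_0,\,\|\zeta\|=1}\xi(\zeta)\ge\tfrac34\sqrt r,\qquad\max_{u\in E,\,\|u\|=1}\xi(u)\le2\sqrt r,\qquad|\xi(v)|+|\xi(e_L)|\le\tfrac1{20}\sqrt r.$$

On this event, let $\zeta$ attain the first maximum. Apply Lemma 5.3 to $\zeta$ and to $-\zeta$, obtaining polynomials $a_+$ and $a_-$. The vector estimated in that lemma lies in $E$. Therefore
$$\pm\,\xi(\Pi_{W_{a_\pm}}v-v)\ge\left(\tfrac14-\tfrac1{20}-32\varepsilon\right)\sqrt r>\tfrac1{10}\sqrt r.$$
Lemmas 5.2 and 5.1(a) complete the proof. □

Taking $x$ to maximize $\sigma_Y$, and using Theorem 3.1 with $\theta=\sqrt n$ and $\sigma_X\le\sigma_Y$, we obtain the effect of enlarging any given design.

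**Corollary 5.1.** *Let $k$, $d$ and $Y$ be as in Theorem 5.1, and let $n\ge CN\log N$. With probability at least $1-Ce^{-cn}$,*
$$cN^{-6}\sqrt n\;\bar\sigma_Y\le\sup_{X\supseteq Y,\ |X|\le n}\ \sup_{x\in D}|\hat f_X(x)-f(x)|\le C\sqrt{n\log n}\;\bar\sigma_Y .$$

## 6 Applications: maximal error and false ordering

Fix $\delta>0$ and distinct points $x,x^*\in D$. In this section, the constants and the meaning of "small $h$" may also depend on these choices. The design-uniform version of the probability in (1) is
$$\pi(n,h)=\mathbb P\Big(\inf_{X\in\mathcal X(n,h)}\big[\hat f_X(x)-\hat f_X(x^*)\big]\le-\delta\ \Big|\ f(x)\ge f(x^*)\Big).$$

### 6.1 The optimal moderate deviations rate

**Theorem 6.1.** *Let $k$ be the Gaussian kernel and $d\ge1$. There is a constant $C$ such that, for small $h$ and $h^{-2d}\le n\le e^{I(h)-C/h}$, both $\mathbb P(R(n,h)\ge\delta)$ and $\pi(n,h)$ lie between*
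$$\exp\left(-e^{I(h)+C/h}\right)\quad\text{and}\quad\exp\left(-e^{I(h)-C/h}\right).$$
*Both lower bounds hold already for a single deterministic design in $\mathcal X(n,h)$.*

**Proof:** The conditioning event has probability $\frac12$, and a false ordering requires $R(n,h)\ge\delta/2$. Both probabilities are therefore at most $2\,\mathbb P(R(n,h)\ge\delta/2)$.

Let $\sigma^2$ be the upper bound in Theorem 4.1(i). If $C$ is large, the condition on $n$ gives $C_0\sqrt{n\log n}\,\sigma\le\delta/8$ for small $h$. Theorem 3.1 with $\theta=\delta/(4\sigma)$ then yields the upper bounds.

For the lower bounds, take $Y$ from Theorem 4.1(ii). It belongs to $\mathcal X(n,h)$, and $\hat f_Y(x^*)=f(x^*)$. The centered Gaussian variables
$$A=\hat f_Y(x)-f(x^*),\qquad B=f(x)-\hat f_Y(x)$$
are independent. As $h\to0$, the variance of $A$ tends to $\operatorname{Var}(f(x)-f(x^*))>0$. Both types of error occur on the event $\{-2\delta\le A\le-\delta,\ B\ge2\delta\}$, whose probability is at least $c\exp(-C/\sigma_Y^2(x))$. Theorem 4.1(ii) completes the proof. □

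### 6.2 The threshold

**Theorem 6.2.** *Let $k$ be the Gaussian kernel and $d\ge2$. For small $h$ and all $n\ge h^{-2d-1}$, with probability at least $1-Ce^{-cn}$,*
$$\sqrt n\;e^{-I(h)/2-C/h}\le R(n,h)\le\sqrt{n\log n}\;e^{-I(h)/2+C/h}.$$

**Proof:** The upper bound follows from Theorem 3.1 with $\theta=\sqrt n$ and Theorem 4.1(i).

For the lower bound, take $Y$ from Theorem 4.1(ii). It has $N\le Ch^{1-2d}$ points, and the two parts of that theorem give $\kappa\ge e^{-C/h}$. Thus $N\log(N/\kappa)\le Ch^{-2d}$, and Theorem 5.1 applies for small $h$. With the stated probability, it provides a design $X^-\in\mathcal X(n,h)$ with
$$x^*\in X^-,\qquad\hat f_{X^-}(x)\le f(x)-\sqrt n\;e^{-I(h)/2-C/h},\tag{13}$$
as required. □

**Corollary 6.1.** *Let $k$ be the Gaussian kernel, $d\ge2$, and $h_n=\gamma\log\log n/\log n$ with $\gamma>0$. Almost surely,*
$$\lim_{n\to\infty}\frac{\log R(n,h_n)}{\log n}=\frac12\Big(1-\frac\rho\gamma\Big).$$
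*If $\gamma<\rho$, then $R(n,h_n)\to0$ almost surely, and both $\mathbb P(R(n,h_n)\ge\delta)$ and $\pi(n,h_n)$ equal $\exp(-n^{\rho/\gamma+o(1)})$. If $\gamma\ge\rho$, then $R(n,h_n)\to\infty$ almost surely and $\pi(n,h_n)\to1$.*

**Proof:** We have
$$I(h_n)=\frac\rho\gamma\log n-\frac\rho{h_n}\left(\log\log\log n+\log\gamma\right).\tag{14}$$
Both $1/h_n$ and the last term of (14) are $o(\log n)$. The almost sure limit follows from Theorem 6.2 and the Borel-Cantelli lemma. When $\gamma<\rho$, Theorem 6.1 applies for large $n$.

When $\gamma\ge\rho$, including the case of equality, (14) gives $\log n-I(h_n)-C/h_n\to\infty$ for every $C$. Hence the lower bound of Theorem 6.2 diverges. By (13), $\hat f_{X^-}(x)-\hat f_{X^-}(x^*)\to-\infty$ almost surely, so $\pi(n,h_n)\to1$. □

### 6.3 Other settings

*One dimension.* The construction of Section 5 needs a second coordinate, and without one the limit on $n$ disappears.

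**Proposition 6.1.** *Let $k$ be the Gaussian kernel and $d=1$. For small $h$,*
$$\mathbb P\Big(\sup_{X:\,h_X\le h}\ \sup_{y\in D}|\hat f_X(y)-f(y)|\ge\delta\Big)\le\exp\left(-e^{I(h)-C/h}\right).$$

**Proof:** A design with $h_X\le h$ has $j\ge\rho/h$ points. Every $j$-point design in one dimension satisfies $\bar\sigma_X^2\le C^j/j!$ (Karvonen & Oates, 2026, Theorem 3.1). Apply our Theorem 3.1 with $n=j$ and $\theta=\frac\delta3\sqrt{j!/C^j}$. For large $j$, the probability that some $j$-point design errs by more than $2\delta/3$ is at most $\exp(-\delta^2j!/(18C^j))$. Sum over $j\ge\rho/h$ and use Stirling's formula. □

*Inverse multiquadric kernel.* Here Theorem 11.22 of Wendland (2004) gives $\bar\sigma_X\le e^{-c/h_X}$ for small $h_X$. Corollary 3.1 therefore applies to the families $\mathcal X(n,h_n)$ whenever they are nonempty and $h_n\le c/\log n$. We do not prove a matching lower bound for this kernel.

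## 7 Conclusion

For the Gaussian kernel on a cube, the mesh norm bound (1) can be improved in two ways, and we have found the limit of each. The coefficient in its inner exponent can be raised to $\rho$, up to lower-order terms. The bound can also be made simultaneous over all locations and all designs with up to $e^{I(h)-O(1/h)}$ points. When $d\ge2$, it fails for designs with $e^{I(h)+O(1/h)}$ points, because enough exact observations, suitably selected, will mislead the estimator.

Two questions remain. For a fixed base design, the bounds in Corollary 5.1 differ by a factor of $\sqrt{\log n}$. This gap does not affect the threshold, and we do not know which side is correct. In addition, the lower bound relies on the power series structure of the Gaussian kernel, so the thresholds of other analytic kernels are still undetermined.
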